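# Computational and statistical limits of transitivity-based baselines for causal structure learning on interventional data

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-based predictors (GBPs) are baselines for causal structure learning that use only the rows of an ancestral graph revealed by interventions. Richter, Bhamidi and Mukherjee introduced the transitivity assuming predictor (TAP), which averages over all graphs compatible with these rows, and asked whether it can be simulated consistently at feasible cost. We show that in the worst case it cannot, unless NP = RP. No randomized polynomial-time algorithm then approximates its entries within $1/4-\varepsilon$, even if each intervention affects at most three nodes. Under the same assumption, and with the truth drawn from the TAP's own model, every polynomial-time GBP has expected AUC at most $1/2+\varepsilon$ on some inputs where the TAP achieves $1-\varepsilon$. The constants $1/4$ and $1/2$ are optimal. We give an exact sampler whose expected cost is exponential only in the largest observed indegree, a dependence that is necessary under the randomized gap exponential time hypothesis. Without complexity assumptions, we construct inputs on which the TAP has expected AUC near one and its biased approximation has expected AUC near zero. Finally, for transitive closures of subcritical random directed graphs with a fixed fraction of observed rows, we determine the largest limiting AUC of any GBP and attain it with a closed-form predictor. At the parameters of the original simulation study this ceiling lies between 0.815 and 0.841.

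**Keywords** Causal structure learning · Interventional data · Transitively closed graphs · Hardness of approximation · Random graphs

## 1 Introduction

Methods for causal structure learning (CSL) are commonly judged by how well they predict the outcomes of held-out interventions. Such a score is informative only next to a baseline, and the diagonal of the ROC plane is easy to beat. The interventions that were not held out already reveal part of the causal graph, and this part says something about the rest.

Richter et al. (2023) turned this observation into a class of baselines, the *graph-based predictors* (GBPs). Their *observed indegree predictor* (OIP) counts how often a node responded to the available interventions. Their *transitivity assuming predictor* (TAP) averages the transitive closures of all graphs that reproduce the observed responses. They simulate the TAP by rejection sampling, which soon becomes too slow, or replace it by a biased version (B-TAP). They leave open whether a feasible and consistent procedure exists, and note that no example is known in which the TAP and the B-TAP have different ROC curves.

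In this paper we ask how far these baselines can be improved. We consider both the computation needed to use the observed rows and the information that the rows contain.

A related line of work studies Bayesian networks under ancestral constraints (Chen et al. 2016; Harviainen and Parviainen 2025), where local scores are part of the input. Wienöbst et al. (2023) show that exactly counting Markov equivalent graphs under background knowledge is #P-complete. The TAP involves no scores and no acyclicity, its constraints are complete rows, and a baseline needs only a rough ranking. These results therefore do not settle its complexity. Ceilings on the AUC have been studied for the prediction of missing links (Ghasemian et al. 2020; Hibshman and Weninger 2023). For random directed graphs, Karp (1990) describes the transitive closure, and Tiwari et al. (2026) show that in the subcritical regime the *whole* closure nearly determines the graph. We are not aware of an earlier hardness result for the TAP, or of an AUC ceiling for a partially observed subcritical closure.

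The contributions of this paper are as follows:

- *Lower bounds.* Unless NP = RP, polynomial-time algorithms cannot improve by a constant on the trivial worst-case approximation of the TAP (Theorem 3.3). Nor can they guarantee a constant margin over the diagonal on inputs where the TAP is almost perfect (Theorem 3.4).
- *Exact sampling.* The TAP can be simulated without bias in expected time $O(2^d(d+1)p^2)$ per draw, where $p$ is the number of nodes and $d$ the largest observed indegree (Theorem 3.2). A factor $2^{\Omega(d)}$ is necessary under the randomized gap exponential time hypothesis (Proposition 3.6).
- *Separation of the TAP and the B-TAP.* On explicit inputs their expected AUCs are arbitrarily close to one and to zero, respectively (Theorem 3.7).
- *The best baseline in the simulation model.* For the subcritical random graphs used by Richter et al., we find the optimal limiting AUC and a closed-form GBP attaining it (Theorem 4.3). The OIP and its transitive variant fall strictly short (Corollary 4.4).

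Section 2 fixes notation. Section 3 treats arbitrary partial observations and Sect. 4 the simulation model. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Notation and background

### 2.1 Contextualization within CSL

We use the set-up of Richter et al. (2023). An intervention on a node reveals its total effects, that is, its set of descendants in an underlying directed graph. Cycles are allowed. Only some nodes are intervened upon, and the task is to rank the possible effects of the others. We take the revealed rows to be free of error.

### 2.2 Notation and basic definitions

Let $V=\{1,\dots,p\}$ and let $\mathcal I\subset V$ be the set of available interventions. We identify a directed graph with its edge matrix $E_0$, and write $E=E_0^+$ for its transitive closure, with $E[v,v]=1$. The *partial observation* $E_X$ consists of the rows of $E$ indexed by $\mathcal I$. The pairs to be predicted form the set
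$$S_2=\{(k,\ell):k\notin\mathcal I,\ \ell\ne k\}.$$
A GBP is a possibly randomized map from $E_X$ to a score vector $R\in[0,1]^{S_2}$.

**Definition 2.1** The *type* of a node $v$ is $A(v)=\{i\in\mathcal I:E[i,v]=1\}$. A *class* $C$ is the set of all nodes with a given type $A(C)$. Nodes of type $\emptyset$ are *unreached*. A pair $(u,v)$ with $u\neq v$ is *possible* if $A(u)\subseteq A(v)$, and *impossible* otherwise. The *observed indegree* of $v$ is $|A(v)\setminus\{v\}|$, and $d$ denotes its maximum over $v$.

The random directed graph $\mathrm{RDG}_q(p)$ contains each edge independently with probability $q\in(0,1)$. Let $\mathcal X$ be the set of graphs whose closure agrees with $E_X$. We only consider observations with $\mathcal X\ne\emptyset$. Write $\mathbb P_q(\cdot\mid E_X)$ for the law of $\mathrm{RDG}_q(p)$ conditioned on $\mathcal X$.

**Definition 2.2** (Richter et al. 2023) The TAP with edge probability $q$ is
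$$\Theta^{(q)}_{\rm TAP}(E_X)[k,\ell]=\mathbb P_q\big(E_0^+[k,\ell]=1\mid E_X\big).$$
The TAP without further qualification has $q=1/2$.

We also recall their other predictors.

- The B-TAP draws each possible edge with probability $q$. Independently for each $i\in\mathcal I$, it adds a random tree of possible edges that is rooted at $i$ and spans the descendants of $i$. Its value $\Theta^{(q)}_{\rm B\text{-}TAP}$ is the expected closure of the union.
- The OIP scores $(k,\ell)$ by $|A(\ell)\setminus\{\ell\}|\,/\,|\mathcal I\setminus\{\ell\}|$.
- The T-OIP adds one to the numerator and denominator of this fraction and gives impossible pairs the score zero.

**Definition 2.3** Let $\psi(x)$ equal $1$, $1/2$ or $0$ for $x>0$, $x=0$ or $x<0$, respectively. Then $\mathrm{AUC}(R)$ is the average of $\psi(R_e-R_f)$ over all $e,f\in S_2$ with $E_e=1$ and $E_f=0$. It is set to $1/2$ if there are no such $e,f$. We write $\mathrm{AUC}_q(\Theta\mid E_X)$ for the expected AUC of a GBP $\Theta$ when $E_0\sim\mathbb P_q(\cdot\mid E_X)$.

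## 3 Construction and theory

### 3.1 Exact sampling class by class

Although membership in $\mathcal X$ is a condition on paths, it splits into one condition for each class.

**Lemma 3.1** *A graph $E_0$ belongs to $\mathcal X$ if and only if*

*(i) all its edges are possible, and*

*(ii) for each class $C$ and each $i\in A(C)$, every node of $C$ is reachable inside $C$ from a node that either equals $i$ or has a parent $u\notin C$ with $i\in A(u)$.*

*Under $\mathbb P_q(\cdot\mid E_X)$, the sets of edges ending in different classes are independent.*

In particular, adding a possible edge never leads out of $\mathcal X$. Hence
$$q\le\Theta^{(q)}_{\rm TAP}[k,\ell]\le1\quad\text{for every possible pair }(k,\ell).\tag{3.1}$$
The lemma also allows rejection to be carried out separately in each class.

> **Algorithm 1** Class-wise rejection sampling
>
> **Input:** $E_X$ and $q$.
>
> 1. Compute the classes and the possible pairs.
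> 2. For each class $C$, draw every possible edge ending in $C$ independently with probability $q$. Repeat this draw until (ii) holds for $C$.
>
> **Output:** the union $E_0$ of the accepted draws.

**Theorem 3.2** *Let $\gamma_q=\prod_{j\ge1}(1-(1-q)^j)^2$, so that $\gamma_{1/2}>1/12$. Algorithm 1 samples exactly from $\mathbb P_q(\cdot\mid E_X)$. Its expected number of operations is $O(\gamma_q^{-1}q^{-d}(d+1)p^2)$.*

By Hoeffding's inequality, the average closure of $T$ draws is within $\varepsilon$ of the TAP in every entry, with probability at least $1-2p^2e^{-2T\varepsilon^2}$. Thus the TAP can be simulated in polynomial time whenever $d=O(\log p)$.

### 3.2 Lower bounds for the transitivity assuming predictor

Fix $q_0\in(0,1)$ and any sequence $q=q(p)$ with $0<q(p)\le q_0$ for all large $p$. This covers both $q=1/2$ and the sparse choice $q=\alpha/p$ of Richter et al. Randomized approximation algorithms are required to succeed with probability at least $2/3$.

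**Theorem 3.3** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and let $0<\varepsilon<(1-q_0)/2$. No randomized polynomial-time algorithm approximates a given entry of $\Theta^{(q)}_{\rm TAP}(E_X)$ within $(1-q_0)/2-\varepsilon$ for all $E_X$. This remains true if every intervened node has at most three descendants other than itself.*

For $q=q_0$ the constant is optimal: by (3.1), the value $(1+q)/2$ is within $(1-q)/2$ of every nonzero entry.

A baseline might still rank well without approximating every entry. The next theorem rules out such a guarantee.

**Theorem 3.4** *Assume $\mathrm{NP}\ne\mathrm{RP}$ and let $0<\varepsilon<1/2$. For every randomized polynomial-time GBP $\Theta$ there are partial observations $E_X$, with $p$ arbitrarily large, such that*
$$\mathrm{AUC}_q\big(\Theta^{(q)}_{\rm TAP}\mid E_X\big)\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{AUC}_q(\Theta\mid E_X)\le\tfrac12+\varepsilon .$$

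A constant predictor has AUC $1/2$, so this bound is also optimal.

The reason for both theorems is that the parents of a node must jointly account for all interventions that affect it. This is a covering constraint, and it can encode independent sets. To show that the exponential factor in Theorem 3.2 is needed, we use a stronger hypothesis.

**Assumption 3.5** There are constants $\Delta,\theta,c>0$ such that no randomized algorithm with running time $O(2^{cn})$ approximates within $\theta n$ the independence number of all $n$-vertex graphs of maximum degree at most $\Delta$.

This follows from the randomized gap exponential time hypothesis (Dinur 2016; Manurangsi and Raghavendra 2017), through the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Proposition 3.6** *Under Assumption 3.5 there are $\varepsilon,c'>0$ such that no randomized algorithm with running time $2^{c'd}p^{O(1)}$ approximates a given entry of $\Theta^{(1/2)}_{\rm TAP}(E_X)$ within $\varepsilon$ for all $E_X$.*

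### 3.3 Non-equivalence of the TAP and the B-TAP

For the B-TAP no complexity assumption is needed. The following result holds both for uniform spanning trees and for the modified trees of Richter et al.

**Theorem 3.7** *For all $\varepsilon,q_0\in(0,1)$ there is a partial observation $E_X$ such that, for every $q\in(0,q_0]$,*
$$\mathrm{AUC}_q\big(\Theta^{(q)}_{\rm TAP}\mid E_X\big)\ge1-\varepsilon\qquad\text{and}\qquad\mathrm{AUC}_q\big(\Theta^{(q)}_{\rm B\text{-}TAP}\mid E_X\big)\le\varepsilon .$$

Conjecture 3.20 of Richter et al. proposes that the two ROC curves coincide under unspecified conditions on the descendant sets. Theorem 3.7 shows that some such conditions are indispensable.

## 4 The optimal baseline on simulated graphs

We now turn from constructed inputs to the model in which Richter et al. ran their simulations.

**Assumption 4.1** The constants $\alpha,\rho\in(0,1)$ are fixed and $E_0\sim\mathrm{RDG}_{\alpha/p}(p)$. The set $\mathcal I$ is chosen independently of $E_0$ and has a prescribed size with $|\mathcal I|/p\to\rho$.

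Our predictor is built from Ramanujan's function
$$Q(n)=\sum_{j=1}^n\frac{n!}{(n-j)!\,n^j}.$$
This is the expected number of nodes on the path between two independent uniform nodes of a uniform labelled tree of size $n$ (Meir and Moon 1970; Joyal 1981).

**Definition 4.2** Put $\zeta(\ell)=1$ if $\ell$ is unreached. Otherwise let $C_\ell$ be the class of $\ell$, let $n=|C_\ell|$, and put
$$\zeta(\ell)=\sum_{C:\ \emptyset\ne A(C)\subsetneq A(\ell)}Q(|C|)\;+\;\begin{cases}1&\text{if }\ell\in\mathcal I,\\ Q(n)&\text{if }C_\ell\cap\mathcal I=\emptyset,\\ \dfrac{nQ(n)-1}{n-1}&\text{otherwise.}\end{cases}$$
The *expected ancestor predictor* (EAP) is
$$\Theta_{\rm EAP}[k,\ell]=\begin{cases}1&\text{if }\emptyset\ne A(k)\subseteq A(\ell),\\ \zeta(\ell)/(p+1)&\text{if }A(k)=\emptyset,\\0&\text{otherwise.}\end{cases}$$

The EAP can be computed in polynomial time. It needs neither simulation nor knowledge of $\alpha$.

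Let $h\in(0,1)$ be the unique solution of $h=(1-\rho)e^{-\alpha(1-h)}$, and set
$$\eta=\frac h{1-\rho},\qquad\kappa=\frac{1-\alpha}{1-\alpha h}.$$
Let $\mathbb T$ be a Galton–Watson tree with Poisson$(2\alpha)$ offspring. Orient its edges by fair coin flips, and put each node in $\mathcal I$ independently with probability $\rho$. Almost surely every node has finitely many ancestors and descendants. Let $\xi$ be the value of $\zeta$ at the root, and let $\xi'$ be an independent copy.

**Theorem 4.3** *Under Assumption 4.1, every sequence of GBPs, efficient or not, satisfies*
$$\limsup_{p\to\infty}\mathbb E\,\mathrm{AUC}(\Theta)\le A^*:=1-\frac{\eta^2\kappa}2\,\mathbb E\min(\xi,\xi').$$
*The expected AUCs of $\Theta_{\rm EAP}$ and of $\Theta^{(\alpha/p)}_{\rm TAP}$ converge to $A^*$.*

**Corollary 4.4** *Under Assumption 4.1 the following hold.*

*(a) $1+(1-\eta)^2\le\mathbb E\min(\xi,\xi')\le1+(1-\eta)(\kappa^{-1}-1)$.*

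*(b) $\limsup\mathbb E\,\mathrm{AUC}(\Theta_{\rm OIP})\le1-(1-A^*)/\eta$.*

*(c) $\limsup\mathbb E\,\mathrm{AUC}(\Theta_{\rm T\text{-}OIP})<A^*$.*

**Example** Richter et al. use $\alpha=0.7$ and $\rho=0.2$. Then $h\approx0.60804$, $\eta\approx0.76005$ and $\kappa\approx0.52231$. Part (a) gives $0.815<A^*<0.841$. By (b), the expected AUC of the OIP is eventually below $0.791$.

## 5 Discussion

The question of whether the TAP can be simulated feasibly depends on the input. In the worst case the answer is negative unless NP = RP. With logarithmic observed indegrees, Algorithm 1 suffices. On subcritical random graphs simulation is unnecessary, since the EAP has the optimal limiting AUC. In that model, a CSL method whose limiting AUC exceeds $A^*$ must draw on information beyond the observed rows.

These results have limitations. Theorems 3.4 and 3.7 use constructed inputs in which most nodes are intervened upon, and they do not imply that biological data are hard. The bound in Theorem 3.2 deteriorates as $q\to0$. Theorem 4.3 is asymptotic and assumes error-free rows, and we have not tested the EAP empirically. We leave open the ceiling for $\alpha\ge1$ and the complexity of averaging uniformly over transitively closed completions.

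## Appendix A: Proofs

Throughout, $\pi$ abbreviates $\Theta^{(q)}_{\rm TAP}(E_X)$.

### Appendix A.1: Proofs of Lemma 3.1 and Theorem 3.2

*Proof of Lemma 3.1.* Let $E_0\in\mathcal X$. Types can only grow along edges, which gives (i). For $v\in C$ and $i\in A(C)$, take a path from $i$ to $v$ and let $w$ be its first node in $C$. All later types lie between $A(w)$ and $A(v)$, so the path stays in $C$. Either $w=i$, or the node before $w$ is a parent as required in (ii).

Conversely, (i) implies that $i$ reaches only nodes whose type contains $i$. It also implies that a parent outside $C$ has a strictly smaller type. Induction on $|A(C)|$, using (ii), shows that $i$ reaches all nodes whose type contains $i$.

Condition (ii) for $C$ involves only edges ending in $C$. This gives the independence. ∎

*Proof of Theorem 3.2.* Exactness follows from Lemma 3.1. Write $C=\{w_1,\dots,w_n\}$. With probability at least $\gamma_q$, every $w_j$ with $j\ge2$ has both an edge to and an edge from $\{w_1,\dots,w_{j-1}\}$. In that case $C$ is strongly connected.

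There are at most $d$ nodes $i\in A(C)\setminus C$, and each pair $(i,w_1)$ is possible by transitivity. Independently of the first event, all these edges are drawn with probability at least $q^d$. The two events together imply (ii).

The expected number of attempts for $C$ is therefore at most $\gamma_q^{-1}q^{-d}$. Each attempt costs $O((d+1)|C|p)$, using one graph search for each $i\in A(C)$. Step 1 costs $O((d+1)p^2)$. Summing over the classes proves the claim. ∎

### Appendix A.2: Encoding independent sets

Let $F$ be a simple undirected graph on $n$ vertices, none of them isolated. Replace each vertex $v$ by a *block* $K_v$ of at least two nodes, and put $K=\bigcup_vK_v$. Two nodes of $K$ are *in conflict* if their blocks are adjacent in $F$. This is the usual amplification for counting independent sets (Sinclair 1993; Dyer et al. 2004).

Given integers $s,t\ge1$, define a partial observation as follows.

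- Let $L$ be a set of $s$ new nodes without descendants.
- For each conflicting pair $\{u,u'\}$, create $t$ new nodes, each with descendant set $\{u,u'\}\cup L$. Let $U$ be the set of all these nodes.
- Put $\mathcal I=U\cup L$ and $V=U\cup K\cup L$.

For $s=1$, every intervened node has at most three descendants other than itself.

**Lemma A.1** *For $u\in K$ and $\ell\in L$, the only possible path from $u$ to $\ell$ is the edge $(u,\ell)$. Under $\mathbb P_q(\cdot\mid E_X)$, the sets $J_\ell=\{u\in K:E[u,\ell]=0\}$, $\ell\in L$, are independent, and*
$$\mathbb P(J_\ell=J)\propto\Big(\frac{1-q}q\Big)^{|J|}q^{\,t\,e(J)},\tag{A1}$$
*where $e(J)$ is the number of conflicting pairs in $J$.*

*Proof.* We have $A(i)=\{i\}$ for $i\in U$, and $A(\ell)=U\cup\{\ell\}$ for $\ell\in L$. Each $u\in K$ is in conflict with at least two nodes. Hence the types of the nodes in $K$ are pairwise incomparable and have at least two elements. All classes are singletons, and the possible pairs are those in $(U\cup K)\times L$ together with the pairs $(i,u)$ for $u\in K$, $i\in A(u)$. This proves the first claim, and Lemma 3.1 gives independence.

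Condition (ii) at $\ell$ requires the edge $(i,\ell)$ exactly for those $i\in U$ whose conflicting pair lies inside $J_\ell$. The weight of $J$ is thus $(1-q)^{|J|}q^{|K|-|J|}q^{te(J)}$, which is proportional to (A1). ∎

Now suppose that $F$ comes with a distinguished clique $a_1,\dots,a_m$, where $m\ge2$, and let $\delta\in(0,1)$. Let $b\ge2$ be the least integer with $q_0^{-b}-1\ge(2^n+1)/\delta$. Give the blocks of $a_1,\dots,a_m$ the size $b'=\lceil2nb/\delta\rceil$ and all other blocks the size $b$. Set $t=|K|$ and
$$P_j=K_{a_j}\times L,\qquad P=\bigcup_jP_j,\qquad w_j(R)=\frac1{|P||P_j|}\sum_{e\in P}\sum_{f\in P_j}\psi(R_e-R_f).$$
Since $\psi(x)+\psi(-x)=1$, every score vector $R$ satisfies
$$\frac1m\sum_{j=1}^mw_j(R)=\frac12.\tag{A2}$$

**Lemma A.2** *Suppose that $F$ has a unique maximum independent set, and that this set contains $a_{j^*}$. Let $q\le q_0$.*

*(a) For every $s$, we have $q\le\pi\le q+\delta$ on $P_{j^*}$ and $\pi\ge1-\delta$ on $P\setminus P_{j^*}$.*

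*(b) Let $\delta=(1-q_0)/(8m^2)$ and $s=\lceil\max\{\delta^{-2},\,2|K|(|K|+|U|)/\delta\}\rceil$. Then every score vector $R$ satisfies*
$$|\mathrm{AUC}_q(R\mid E_X)-w_{j^*}(R)|\le2/m.$$
*In particular, $\mathrm{AUC}_q(\pi\mid E_X)\ge1-3/m$.*

For fixed $q_0$, with $s=1$ or $s$ as in (b), the observation can be constructed in time polynomial in $n$ and $1/\delta$. The construction uses neither $q$ nor $j^*$.

*Proof.* (a) The *support* of $J\subseteq K$ is the set of vertices whose blocks meet $J$. Under the weights (A1), the sets with $e(J)>0$ have total weight at most $q^tq^{-|K|}=1$. The sets with a given independent support $\sigma$ have total weight $\prod_{v\in\sigma}(q^{-|K_v|}-1)$.

Put $\Lambda=q^{-b}-1$, and let $\Omega\ge\Lambda$ be the weight of the maximum independent set $\sigma^*$. Every other independent set has fewer vertices and contains at most one $a_j$, so its weight is at most $\Omega/\Lambda$. The support of $J_\ell$ therefore differs from $\sigma^*$ with probability at most $(2^n+1)/\Lambda\le\delta$. This gives the bound on $P\setminus P_{j^*}$.

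Given that the support is $\sigma^*$, a node of $K_{a_{j^*}}$ lies in $J_\ell$ with probability $(1-q)/(1-q^{b'})\ge1-q$. Hence $\pi\le1-(1-\delta)(1-q)\le q+\delta$ on $P_{j^*}$. The lower bound is (3.1).

(b) Put $N=b's=|P_j|$, $\nu=(1-q)N$ and $\beta=m\delta/(1-q_0)=1/(8m)$. The set $\bar P=S_2\setminus P$ satisfies
$$|\bar P|\le nbs+|K|(|K|+|U|)\le\delta N.$$
Let $\mathcal N=\{f\in S_2:E_f=0\}$. This set is nonempty because it contains the impossible pairs. By (a),
$$\sum_{f\in S_2}\big|\mathbb P(f\in\mathcal N)-(1-q)\mathbf 1_{P_{j^*}}(f)\big|\le(m+1)\delta N\le2\beta\nu.\tag{A3}$$
By Lemma A.1, $|\mathcal N\cap P|$ is a sum of $s$ independent variables with values in $[0,mb']$. The mean absolute deviation of $|\mathcal N|$ is thus at most $mb'\sqrt s+|\bar P|\le2\beta\nu$. Together with (A3) this gives
$$\mathbb E\big||\mathcal N|/\nu-1\big|\le4\beta.\tag{A4}$$

Let $g(f)=|P|^{-1}\sum_{e\in P}\psi(R_e-R_f)\in[0,1]$. The uniform distributions on $S_2\setminus\mathcal N$ and on $P$ are within total variation distance $(|\mathcal N|+|\bar P|)/|P|$. Hence
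$$\Big|\mathrm{AUC}(R)-\frac1{|\mathcal N|}\sum_{f\in\mathcal N}g(f)\Big|\le\frac{|\mathcal N|+|\bar P|}{|P|}.$$
This also holds, trivially, if $\mathcal N=S_2$. By (A3), the right side has expectation at most $1/m+2\beta$.

By (A4), replacing $1/|\mathcal N|$ by $1/\nu$ costs at most $4\beta$ in expectation. By (A3), the expectation of $\nu^{-1}\sum_{f\in\mathcal N}g(f)$ is within $2\beta$ of $w_{j^*}(R)$. The total error is at most $1/m+8\beta=2/m$.

Finally, $q+\delta<1-\delta$, so (a) gives $w_{j^*}(\pi)=1-1/(2m)$. ∎

### Appendix A.3: Proofs of Theorems 3.3 and 3.4

We use the following form of the theorem of Valiant and Vazirani (1986). Suppose that a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every uniquely satisfiable 3-CNF formula. Then NP = RP.

Let $\varphi$ be such a formula, with solution $x^*$. We may assume that it has many variables, so that all observations below have large $p$. Let $a_1,\dots,a_m$ be pairwise contradictory nonempty partial assignments, one of which, $a_{j^*}$, agrees with $x^*$.

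Following Feige et al. (1996), form a graph $F$ whose vertices are partial assignments, arranged in disjoint groups:

- for each variable, its two values;
- for each clause, the assignments to its variables that satisfy it;
- the group $a_1,\dots,a_m$.

Join two vertices if they contradict each other. No vertex is isolated, and every group is a clique. An independent set meeting every group consists of the restrictions of a satisfying assignment. So $F$ has a unique maximum independent set, this set contains $a_{j^*}$, and Lemma A.2 applies.

*Proof of Theorem 3.3.* Take $a_1,a_2$ to be the two values of one variable, and let $s=1$ and $\delta=\varepsilon/2$. By Lemma A.2(a), an entry in $P_1$ is at most $q_0+\delta$ if $j^*=1$, and at least $1-\delta$ otherwise. An approximation within $(1-q_0)/2-\varepsilon$ lies below $(1+q_0)/2$ in the first case and above it in the second.

Majority votes over logarithmically many runs therefore recover every bit of $x^*$ with high probability. This gives NP = RP. ∎

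*Proof of Theorem 3.4.* Suppose the statement fails for $\Theta$. Then, for all large $p$, the bound $\mathrm{AUC}_q(\pi\mid E_X)\ge1-\varepsilon$ implies $\mathrm{AUC}_q(\Theta\mid E_X)>1/2+\varepsilon$.

Put $m_0=\lceil4/\varepsilon\rceil$. For $m_0<m\le2m_0$, construct $E_X$ as in Lemma A.2(b). That lemma gives $\mathrm{AUC}_q(\pi\mid E_X)\ge1-\varepsilon$, and hence
$$\mathbb E\,w_{j^*}(\Theta(E_X))>\tfrac12+\tfrac\varepsilon2.$$
Run $\Theta$ independently $T$ times, and let $\bar w_j$ be the average of $w_j$ over the runs. By (A2), $\min_j\bar w_j\le1/2$. By Hoeffding's inequality, $\bar w_{j^*}>1/2$ with probability at least $1-e^{-T\varepsilon^2/2}$. With this probability, an index minimizing $\bar w_j$ differs from $j^*$.

We now prune a list of prefixes, as in Ogiwara and Watanabe (1991) and Beigel et al. (1995). Maintain at most $m_0$ prefixes of equal length, one of which is a prefix of $x^*$. Replace each by its two one-bit extensions. While the list has $m>m_0$ members, use them as $a_1,\dots,a_m$ and delete one that minimizes $\bar w_j$. Once the prefixes are complete assignments, test each of them.

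There are at most $m_0$ deletions per variable. Taking $T$ logarithmic in the size of $\varphi$ makes the total error probability at most $1/3$. The procedure runs in polynomial time, so NP = RP. ∎

### Appendix A.4: Proof of Proposition 3.6

Let $F$ have $n$ vertices, maximum degree at most $\Delta$ and independence number $\iota$. Isolated vertices can be counted separately, so assume that there are none. Use Lemma A.1 with $q=1/2$, all blocks of size $b$, $t=2b$ and $L=\{\ell\}$. Then $d=|U|\le\Delta b^3n$.

Let $\sigma$ be the support of $J=J_\ell$, and let $e_F(\sigma)$ be the number of edges of $F$ inside $\sigma$. The total weight in (A1) is at least $2^{b\iota}$, whereas a given support has weight at most $2^{b(|\sigma|-2e_F(\sigma))}$. So, with probability at least $1-2^{-n}$,
$$|\sigma|-2e_F(\sigma)>\iota-2n/b.$$
Deleting one end of each edge shows that $|\sigma|-e_F(\sigma)\le\iota$. On the above event we therefore have $e_F(\sigma)<2n/b$ and $\big||\sigma|-\iota\big|<2n/b$.

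Condition on such a $\sigma$. If $v\in\sigma$ has no neighbour in $\sigma$, then $J\cap K_v$ is a uniform nonempty subset of $K_v$, with mean size within $1/2$ of $b/2$. Fewer than $4n/b$ vertices of $\sigma$ have a neighbour in $\sigma$. Hence
$$\big|\mathbb E[\,|J|\mid\sigma]-b\iota/2\big|\le n/2+2n+n.$$
Including the exceptional event, we obtain
$$\Big|\frac2b\sum_{u\in K}(1-\pi[u,\ell])-\iota\Big|=\Big|\frac2b\,\mathbb E|J|-\iota\Big|\le\frac{7n}b+1.$$

Take $b=\lceil21/\theta\rceil$ and $\varepsilon=\theta/6$. Approximations of these entries within $\varepsilon$ determine $\iota$ within $2\theta n/3+1$, which is at most $\theta n$ for large $n$. With $c'=c/(2\Delta b^3)$, the algorithm in the statement would provide them all with high probability in time $2^{cn/2}n^{O(1)}$. This contradicts Assumption 3.5. ∎

### Appendix A.5: Proof of Theorem 3.7

Let $m=\lceil3/\varepsilon\rceil$, and let $F$ consist of

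- a clique $a_1,\dots,a_m$;
- two nonadjacent vertices $x,x'$, each joined to $a_2,\dots,a_m$;
- a triangle, each of whose vertices is joined to $a_1$, $x$ and $x'$.

The unique maximum independent set is $\{a_1,x,x'\}$. Construct $E_X$ as in Lemma A.2(b). Then $j^*=1$, and the claim for the TAP follows.

For $i\in U$ with conflicting pair $\{u,u'\}$, the B-TAP draws a tree on $\{i,u,u'\}\cup L$. The graphs of possible edges on these sets are all isomorphic, and both rules for drawing trees are invariant under relabelling. The tree thus contains $(u,\ell)$ with a probability $\tau$ that does not depend on $i$, $u$ or $\ell$.

We have $\tau\le1/2$, since $\ell$ has only one parent in the tree. Clearly $\tau>0$ for uniform trees. This also holds for the modified trees, because their random walk may begin with $i,u,\ell$. By Lemma A.1,
$$\Theta^{(q)}_{\rm B\text{-}TAP}[u,\ell]=1-(1-q)(1-\tau)^{|A(u)|}.$$

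Now $|A(u)|=t((m-1)b'+3b)$ for $u\in K_{a_1}$, whereas $|A(u)|=t((m-1)b'+2b)$ for $u\in K_{a_j}$ with $j\ge2$. The B-TAP therefore ranks $P_1$ strictly above $P\setminus P_1$. Its value of $w_1$ is $1/(2m)$, and Lemma A.2(b) bounds its expected AUC by $3/m$. ∎

### Appendix A.6: Proof of Theorem 4.3

Let $q=\alpha/p$ and let $H$ be the set of unreached nodes. For $\ell\notin H$ put
$$W(\ell)=\{v:\emptyset\ne A(v)\subseteq A(\ell)\},$$
and let $Z(\ell)$ be the number of ancestors of $\ell$ outside $H$, counting $\ell$ itself. These ancestors, and their paths to $\ell$, lie in $W(\ell)$. For $\ell\in H$ put $W(\ell)=\{\ell\}$.

For $\ell\notin H$, call a graph on $W(\ell)$ *consistent* if it gives every node its observed type. A consistent graph is weakly connected, because every node shares an intervened ancestor with $\ell$. Call it a *tree* if it has $|W(\ell)|-1$ edges.

**Lemma A.3** *Let $\ell\notin H$. If a consistent tree on $W(\ell)$ exists, then the average of $Z(\ell)$ over all consistent trees equals $\zeta(\ell)$.*

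*Proof.* Fix a consistent tree. For $i\in A(\ell)$, let $D_i$ be the set of nodes reachable from $i$. It induces a subtree directed away from $i$, so every node has at most one parent in $D_i$. An intersection of such sets is again a subtree with this property. It therefore has a unique source, from which all its nodes are reachable.

Let $C\subseteq W(\ell)$ be a class and $D=\bigcap_{i\in A(C)}D_i$. Then $C\subseteq D$, and any parent in $D$ of a node of $C$ lies in $C$. So $C$ induces a tree directed away from a root $w_C$. An intervened node $i\in C$ has no parent in $D_i$, so it must equal $w_C$.

Suppose that $v\in C$ has a parent $u\notin C$, and take $i\in A(u)$. Then $u$ is the only parent of $v$ in $D_i\supseteq C$. It follows that $v=w_C$ and that the parents of $w_C$ have pairwise disjoint types. These types, together with $\{w_C\}$ if $w_C\in\mathcal I$, partition $A(C)$.

If $i,i'$ lie in different parts of this partition, then $w_C$ is the source of $D_i\cap D_{i'}$. Any type containing both $i$ and $i'$ therefore contains $A(C)$. The same is true of any type containing $w_C$. Consequently, the types of the parents of $w_C$ are exactly the maximal nonempty types strictly contained in $A(C)$. Call their classes the *predecessors* of $C$. They are determined by $E_X$.

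Every consistent tree is thus specified by the following choices for each class $C$:

- a rooted tree on $C$, rooted at the intervened node if $C$ contains one;
- for each predecessor of $C$, one of its nodes to serve as a parent of the root.

Conversely, any such choices give a consistent graph, by induction on the types. This graph has the same number of edges, so it is a tree. In a uniform consistent tree the choices are therefore independent and uniform.

Contracting the classes gives a tree in which every class has a directed path to $C_\ell$. Each class other than $C_\ell$ is thus a predecessor of exactly one class. It contributes to $Z(\ell)$ the path from its root to a uniform node, which has $Q(|C|)$ nodes on average.

The class $C_\ell$, of size $n$, contributes the path from its root to $\ell$. Its mean size is $1$ if $\ell$ is the prescribed root, and $Q(n)$ if no root is prescribed. If another node is the prescribed root, we condition the two ends to be distinct and obtain $(nQ(n)-1)/(n-1)$. ∎

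We use two standard facts. First, the numbers of ancestors and of descendants of a node are each dominated by the total progeny of a branching process with Binomial$(p,\alpha/p)$ offspring. All their moments are therefore bounded uniformly in $p$. Write $\mathrm{an}(v)$ and $\mathrm{de}(v)$ for these sets, including $v$. Since $W(\ell)\subseteq\bigcup_{i\in\mathrm{an}(\ell)}\mathrm{de}(i)$, the Cauchy–Schwarz inequality gives
$$\sum_\ell|W(\ell)|^2\le\sum_\ell\sum_{i\in\mathrm{an}(\ell)}|\mathrm{an}(\ell)|\,|\mathrm{de}(i)|^2\le\sum_\ell|\mathrm{an}(\ell)|^3+\sum_i|\mathrm{de}(i)|^5.$$
Hence
$$\mathbb E\sum_\ell|W(\ell)|^2=O(p).\tag{A5}$$
As $Z(\ell)$ and $\zeta(\ell)$ are at most $|W(\ell)|$, these moment bounds supply all uniform integrability needed below.

Second, the Erdős–Rényi graph with mean degree $2\alpha$ converges locally in probability to the Poisson$(2\alpha)$ Galton–Watson tree (van der Hofstad 2024, Chap. 2). By symmetry we may take $\mathcal I$ uniformly random, and the expected number of two-cycles in $E_0$ is bounded. So $(E_0,\mathcal I)$ converges locally in probability to $\mathbb T$.

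At the root of $\mathbb T$, the set $W$ and the types of its nodes are determined by an almost surely finite neighbourhood. The root is unreached if and only if it is not intervened upon and all of its Poisson$(\alpha)$ parents are unreached. This event therefore has probability $h$. Thus $|H|/p\to h$, and the empirical distribution of $\zeta$ converges to the law of $\xi$, both in probability.

Split the possible pairs in $S_2$ into $B_0$, those with $k\in H$, and $B_1$, the rest.

**Lemma A.4** *With $c_0=\alpha/(1-\alpha h)$,*
$$\mathbb E\sum_{(k,\ell)\in B_0}\big|\pi[k,\ell]-c_0\zeta(\ell)/p\big|=o(p).$$

*Proof.* Edges starting in $H$ play no role in condition (ii) of Lemma 3.1. Given $E_X$, they are independent Bernoulli$(q)$ variables, independent of all other edges. No edge enters $H$ from outside.

Let $Y$ be the number of nodes of $H$ reachable from $k\in H$, counting $k$. Its conditional moments are uniformly bounded. By the branching approximation on $H$, the mean $y=\mathbb E[Y\mid E_X]$ converges in probability to $1/(1-\alpha h)$.

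If $\ell\in H$, then by symmetry $p\,\pi[k,\ell]=p(y-1)/(|H|-1)$, which converges to $c_0$ in probability. As $y$ is bounded, these pairs contribute $o(p)$ in expectation.

If $\ell\notin H$, then $k$ reaches $\ell$ exactly when one of the $Y$ nodes has an edge to one of the $Z(\ell)$ ancestors. Since $Y$ and $Z(\ell)$ are conditionally independent,
$$\pi[k,\ell]=\mathbb E\big[1-(1-q)^{YZ(\ell)}\mid E_X\big]=q\,y\,\mathbb E[Z(\ell)\mid E_X]+O\big(q^2|W(\ell)|^2\big).$$
By (A5), the error terms sum to $O(1)$ in expectation. It remains to show that
$$\mathbb E\sum_{\ell\notin H}\big|\mathbb E[Z(\ell)\mid E_X]-\zeta(\ell)\big|=o(p).\tag{A6}$$

By Lemma 3.1, the conditional law of the graph induced on $W(\ell)$ gives a consistent graph with $j$ edges a weight proportional to $(q/(1-q))^j$. Fix $w$, and suppose that $|W(\ell)|\le w$ and that a consistent tree exists. There are at most $2^{w^2}$ consistent graphs, and those that are not trees have more edges. The conditional law is thus within $O_w(q)$ of the uniform law on consistent trees, in total variation. By Lemma A.3, the summand in (A6) is then $O_w(q)$.

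A consistent tree exists whenever the true graph on $W(\ell)$ is a tree. By local convergence, the expected fraction of nodes $\ell\notin H$ not covered by this argument tends to zero as first $p\to\infty$ and then $w\to\infty$. Their contribution is negligible by (A5) and the Cauchy–Schwarz inequality. This proves (A6). ∎

*Proof of Theorem 4.3.* Let $M=\sum_{e\in S_2}E_e$ and $\mu=(1-\rho)\alpha/(1-\alpha)$. Local convergence and the moment bounds give $M/p\to\mu$ in $L^1$. For every $R$,
$$\Big|\mathrm{AUC}(R)-\frac1{\mu p|S_2|}\sum_{e,f\in S_2}E_e\,\psi(R_e-R_f)\Big|\le\Big|\frac M{\mu p}-1\Big|+\frac M{|S_2|}.$$
Conditioning on $E_X$ shows that, uniformly over GBPs, $\mathbb E\,\mathrm{AUC}(R)=\mathbb E\,\mathcal L(R)+o(1)$, where
$$\mathcal L(R)=\frac1{\mu p|S_2|}\sum_{e,f\in S_2}\pi_e\,\psi(R_e-R_f).$$
For all real $x,x'$,
$$x\,\psi(R_e-R_f)+x'\,\psi(R_f-R_e)\le\max(x,x'),\tag{A7}$$
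with equality if $R_e,R_f$ are ordered as $x,x'$ are. So $R=\pi$ maximizes $\mathcal L$. This is the familiar optimality of ranking by posterior probabilities (see Clémençon et al. 2008).

We next compute the mass of $\pi$ on $B_0$ and $B_1$. In $\mathbb T$, the ancestors and descendants of the root are independent. Hence
$$\frac1p\,\mathbb E\sum_{e\in B_0}\pi_e\to\frac{h\alpha}{1-\alpha}=\mu\eta,\qquad\frac1p\,\mathbb E\sum_{e\in B_1}\pi_e\to\mu(1-\eta).$$
By Lemma A.4, the first limit also equals $c_0h\,\mathbb E\xi$. Since $c_0h/\mu=\eta\kappa$, we obtain $\mathbb E\xi=1/\kappa$. Moreover, $|B_0|/|S_2|\to\eta$ in probability.

As $\pi$ vanishes on impossible pairs, $\mathbb E\,\mathcal L(R)$ splits into three parts.

1. The terms with $e\in B_1$ contribute at most $1-\eta+o(1)$.
2. The terms with $e\in B_0$ and $f\notin B_0$ contribute at most $\eta(1-\eta)+o(1)$.
3. By Lemma A.4 and (A7), the terms with $e,f\in B_0$ contribute at most $\frac12\eta^2\kappa\,\mathbb E\max(\xi,\xi')+o(1)$.

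Since $\mathbb E\max(\xi,\xi')=2/\kappa-\mathbb E\min(\xi,\xi')$, the three bounds add up to $A^*+o(1)$.

The EAP ranks $B_1$ first, then $B_0$ in the order given by $\zeta$, and the impossible pairs last. It therefore attains the second and third bounds. In the first it loses only on terms with $e,f\in B_1$. Because $|B_1|\le\sum_\ell|W(\ell)|$, (A5) bounds this loss by $\mathbb E|B_1|^2/(\mu p|S_2|)=O(1/p)$.

Thus the EAP attains $A^*$. So does $\pi$, since it maximizes $\mathcal L$. ∎

### Appendix A.7: Proof of Corollary 4.4

(a) With probability $e^{-\alpha(1-h)}=\eta$, the root of $\mathbb T$ has no intervened ancestor other than possibly itself. In that case $\xi=1$, and otherwise $\xi\ge2$. This gives the lower bound. The upper bound follows from $\min(\xi,\xi')-1\le(\xi-1)\mathbf 1\{\xi'>1\}$ and $\mathbb E\xi=1/\kappa$.

(b) The OIP depends only on the column $\ell$. Up to an error of one, each column contains $|H|$ pairs of $B_0$ and $p-|\mathcal I|$ pairs of $S_2$. Apply Lemma A.4, and then (A7) to pairs of columns. The terms of $\mathbb E\,\mathcal L$ with $e\in B_0$ contribute at most
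$$\tfrac12\eta\kappa\,\mathbb E\max(\xi,\xi')+o(1)=\eta-(1-A^*)/\eta+o(1).$$
The terms with $e\in B_1$ add at most $1-\eta+o(1)$.

(c) Let $B_1'\subseteq B_1$ consist of the pairs whose column has observed indegree one. Let $B_0'\subseteq B_0$ consist of those whose column has observed indegree at least two. For $|\mathcal I|>2$, the T-OIP ranks $B_1'$ strictly below $B_0'$. It therefore falls short of the first of the three bounds above by at least
$$\mathbb E\Big[\frac{|B_0'|}{|S_2|}\cdot\frac1{\mu p}\sum_{e\in B_1'}\pi_e\Big]-o(1).$$

By local convergence, the first factor tends in probability to a positive constant. The second factor is uniformly integrable, and its mean is the expected number of true edges in $B_1'$ divided by $\mu p$. Such an edge $(k,\ell)$ arises whenever the ancestors of $\ell$ form exactly a path $i\to k\to\ell$ with $i\in\mathcal I$ and $k\notin\mathcal I$. This configuration has positive probability in $\mathbb T$, so the shortfall is bounded away from zero. ∎
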